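# Minimax Optimal Predictor Feedback for Globally Lipschitz Discrete-Time Systems with Input Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly how much modeling error feedback can tolerate over a class of nonlinear discrete-time systems with input delay $r$. The nominal plant is globally $L$-Lipschitz in the state, some delay-free feedback contracts the norm of the state by a factor $\sigma<\min(1,L)$, and the perturbation is at most $a$ times that norm. For quadratic norms we construct an explicit predictor with extrapolation and averaging steps. Its guaranteed convergence rate is the $a$-pseudospectral radius of a bidiagonal matrix of order $r+1$. The class contains a plant of dimension $r+1$ for which no causal controller does better. This gives the optimal worst-case rate, robustness margin and $\ell^2$ gain of the class for every delay. If arbitrary norms are admitted, the usual predictor feedback has the optimal worst-case rate and margin. For the uncertain delayed integrator, the new predictor raises the margin from $1/(r+1)$ to at least $2\sin(\pi/(4r+6))$.

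## 1. Introduction

Predictor feedback compensates an input delay exactly when the model is exact (see [9,10]). We study what can be achieved when it is not. Consider the system

$$x(t+1)=f(x(t),u(t-r))+w(t),\qquad x(t)\in\Re^n,\ u(t)\in\Re^m, \tag{1.1}$$

where $r\ge1$ is an integer and the unknown perturbation satisfies

$$\|w(t)\|\le a\|x(t)\| \tag{1.2}$$

for a constant $a>0$. This covers every uncertain system $x(t+1)=F(d(t),x(t),u(t-r))$ with $\|F(d,x,u)-f(x,u)\|\le a\|x\|$. The closest earlier results are the following.

1) Karafyllis and Krstic [8] derived predictor feedback for such systems by backstepping and observed that its margin shrinks as the delay grows. They attributed the loss to the control problem rather than to the predictor, and asked for feedback laws of least sensitivity. Their Lyapunov redesign raises the margin of an uncertain integrator with $r=1$ from $0.5$ to $0.535$. They left open when the redesign succeeds and how its parameters should be chosen.

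2) For linear plants, $H^\infty$ control with input delay is solved [13,17]. There are also lower bounds for bounded additive disturbances [14], robustness tests for predictors [7], sequential predictors [12], and modified predictors that attenuate disturbances [11,18]. However, $H^\infty$ optimality does not by itself give the best margin against (1.2). For memoryless time-varying uncertainty, nonlinear feedback can outperform linear feedback [1].

3) For nonlinear plants, prediction-based schemes are known to have some robustness [3,9]. These results are sufficient conditions, and they do not say whether another controller could do better.

We ask for the best rate and margin that causal feedback can guarantee for all plants with a given Lipschitz constant $L$, delay-free contraction factor $\sigma<\min(1,L)$ and delay $r$. The controller may use full knowledge of $f$. For quadratic norms, the optimal margin is the smallest singular value of the $(r+1)\times(r+1)$ matrix

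$$\begin{pmatrix}1&&&&\\-L&1&&&\\&\ddots&\ddots&&\\&&-L&1&\\&&&-\sqrt{L^2-\sigma^2}&1-\sigma\end{pmatrix}. \tag{1.3}$$

Optimality is meant in the worst case over the class, with no restriction on the dimension. An individual plant may tolerate more. The paper is organized as follows.

- Section 2 gives a lower bound valid for all causal controllers (Theorem 2.2). It shows that the predictor of [8] is exactly optimal when arbitrary norms are admitted.

- Section 3 contains the main result (Theorem 3.3). For quadratic norms, an explicit redesigned predictor attains the lower bound. It uses $r+1$ evaluations of $f$ per step and no online optimization. Example 3.6 shows that it can increase the guaranteed admissible delay by an arbitrarily large factor. Example 3.7 returns to the integrator of [8] and solves the case $r=1$ exactly.

Some ingredients come from other areas. Evaluating a map at an extrapolated point and then averaging is the pattern of accelerated methods [15]. Pairing an explicit method with a high-dimensional worst-case instance follows [2,15,16]. Extrapolation has been used against delays in optimization and games [5,6]. When $\sigma=0$, the inverse of (1.3) is the Toeplitz matrix whose norm is the optimal $H^\infty$ level of the scalar linear plant with pole $L$, by the Carathéodory–Fejér theorem [4]. Corollary 3.4 shows that this level is achievable for every nonlinear plant in that class.

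*Notation.*

* $\|\cdot\|$ is an arbitrary norm on $\Re^n$. It is *quadratic* if $\|x\|^2=x'Px$ with $P$ positive definite. The Euclidean and maximum norms, and their induced matrix norms, are $|\cdot|=|\cdot|_2$ and $|\cdot|_\infty$.
* Coordinates of $\Re^{r+1}$ are numbered $0,\dots,r$, and $e_r=(0,\dots,0,1)'$. Vector inequalities are componentwise, and empty sums are zero.
* A *causal controller* is any sequence of maps giving $u(t)$ from $x(0),\dots,x(t)$ and the past inputs. No regularity is required.
* A controller *guarantees the rate* $\rho$ if there is $\chi\in K_\infty$ such that $\|x(t)\|\le\chi(|X(0)|)\rho^t$ for all $t\ge0$, all $X(0)$ and all perturbations satisfying (1.2). Here $X(0)$ consists of $x(0)$, the inputs $u(-r),\dots,u(-1)$ and the initial memory of the controller.

Robust stability is uniform with respect to the perturbation, as in [8].

## 2. The Nominal Predictor and a Lower Bound

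Fix constants $L>0$ and $0\le\sigma<\min(1,L)$. We use the following assumptions.

**(H1)** *The map $f$ is continuous, and $\|f(x,u)-f(z,u)\|\le L\|x-z\|$ for all $x,z,u$.*

**(H2)** *There is a continuous $k:\Re^n\to\Re^m$ with $k(0)=0$ and $\|f(x,k(x))\|\le\sigma\|x\|$ for all $x$.*

Assumption (H2) is the Lyapunov inequality (2.1) of [8] with $V(x)=\|x\|^2$. We do not require $f$ to be affine in $u$, or $k$ to be Lipschitz. The excluded case $L\le\sigma<1$ needs no delay compensation, since $k\equiv0$ then satisfies (H2).

For $p\in\{2,\infty\}$, define the $(r+1)\times(r+1)$ matrix $M_p$ by

$$M_pv=(0,Lv_0,\dots,Lv_{r-2},\ \ell_pv_{r-1}+\sigma v_r)',\qquad \ell_2=\sqrt{L^2-\sigma^2},\quad \ell_\infty=L-\sigma. \tag{2.1}$$

Thus (1.3) is $I-M_2$. For $\rho>\sigma$, the matrix $(\rho I-M_p)^{-1}=\sum_{i\ge0}\rho^{-i-1}M_p^i$ has nonnegative entries. Its norm decreases continuously and strictly from $\infty$ to $0$. We can therefore define $\rho_p>\sigma$ and $a_p>0$ by

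$$a\,\big|(\rho_pI-M_p)^{-1}\big|_p=1,\qquad a_p=\frac1{|(I-M_p)^{-1}|_p}. \tag{2.2}$$

Then $\rho_p<1$ if and only if $a<a_p$. By nonnegativity of $M_2$, the number $\rho_2$ is its $a$-pseudospectral radius.

The case $p=\infty$ is explicit. Put

$$b=\sum_{i=0}^{r-1}L^i\rho^{-i-1},\qquad\text{so that}\qquad 1+(L-\rho)b=(L/\rho)^r. \tag{2.3}$$

The first $r$ row sums of $(\rho I-M_\infty)^{-1}$ are the partial sums of $b$. The last row sum is the largest, and equals

$$\frac{1+(L-\sigma)b}{\rho-\sigma}=b+\frac{(L/\rho)^r}{\rho-\sigma}.$$

Hence $\rho=\rho_\infty$ is characterized by

$$ab+c=1,\qquad\text{where}\quad c:=\frac{a(L/\rho)^r}{\rho-\sigma}, \tag{2.4}$$

and $1/a_\infty=\sum_{i=0}^{r-1}L^i+L^r/(1-\sigma)$.

The nominal predictor feedback of [8] is

$$\pi_0(t)=x(t),\qquad \pi_{j+1}(t)=f(\pi_j(t),u(t-r+j))\quad(0\le j<r),\qquad u(t)=k(\pi_r(t)). \tag{2.5}$$

A standard error propagation argument gives the following estimate.

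**Lemma 2.1:** *Suppose that (H1) and (H2) hold in an arbitrary norm. Then (2.5) guarantees the rate $\rho_\infty$.*

**Proof:** For $t\ge r$, let $y(t)=\pi_r(t-r)$, so that $u(t-r)=k(y(t))$. Repeated use of (H1) gives

$$\|x(t)-y(t)\|\le\sum_{i=0}^{r-1}L^i\|w(t-1-i)\|. \tag{2.6}$$

The vectors $y(t+1)$ and $f(y(t),u(t-r))$ are obtained by applying the same $r$ maps to $x(t-r+1)$ and to $x(t-r+1)-w(t-r)$, respectively. Therefore

$$\|y(t+1)\|\le\sigma\|y(t)\|+L^r\|w(t-r)\|. \tag{2.7}$$

Let $\rho=\rho_\infty$. By continuity, and since $f(0,0)=0$, there is $\chi\in K_\infty$ such that $C=\chi(|X(0)|)$ satisfies $\|x(t)\|\le C\rho^t$ for $0\le t\le r$ and $\|y(r)\|\le Cc\rho^r$.

Suppose that the bounds $\|x(t)\|\le C\rho^t$ and $\|y(t)\|\le Cc\rho^t$ hold up to a time $t\ge r$. Then (2.7) and the definition of $c$ give $\|y(t+1)\|\le Cc\rho^{t+1}$. By (2.6) and (2.4), $\|x(t+1)\|\le C(c+ab)\rho^{t+1}=C\rho^{t+1}$. The claim follows by induction. ◁

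We next construct plants on which every causal controller is limited by (2.2).

**Theorem 2.2:** *Let $p\in\{2,\infty\}$, $n=m=r+1$ and $\|\cdot\|=|\cdot|_p$. Define $f$ by*

$$\begin{aligned}f_0(x,u)&=0,\qquad f_j(x,u)=L(x_{j-1}-u_{j-1})\quad(1\le j\le r-1),\\ f_r(x,u)&=L\,\big|(x_{r-1}-u_{r-1},\ x_r-u_r)\big|_p+\sigma u_r.\end{aligned} \tag{2.8}$$

*Then (H1) and (H2) hold with $k(x)=x$. Moreover, there is $c_0>0$ such that for every causal controller, the solutions with $x(0)=e_r$ and zero initial inputs satisfy*

$$\sup_w|x(t)|_p\ge c_0\,\rho_p^{\,t}\qquad\text{for all }t\ge0, \tag{2.9}$$

*where the supremum is over the perturbations satisfying (1.2).*

**Proof:** Replacing the last two coordinates of a vector by their $p$-norm is a $1$-Lipschitz operation for $|\cdot|_p$. This gives (H1). The identity $f(x,x)=\sigma x_re_r$ gives (H2).

Let $\rho=\rho_p$ and $R=(\rho I-M_p)^{-1}$. We choose nonnegative vectors $\eta,\zeta$ such that

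$$|\eta|_p=1,\qquad \zeta'v\le|v|_p\ \text{ for all }v,\qquad \zeta_r>0,\qquad a\,\zeta'R\eta=1. \tag{2.10}$$

For $p=\infty$, take $\eta=(1,\dots,1)'$ and $\zeta=e_r$. For $p=2$, the first column of $R$ is positive, so all entries of $RR'$ are positive. Take for $\zeta$ the positive unit Perron eigenvector of $RR'$, whose eigenvalue is $a^{-2}$, and set $\eta=aR'\zeta$. In both cases $\lambda=R'\zeta$ is nonnegative and satisfies

$$\lambda_r>0,\qquad a\lambda'\eta=1,\qquad \lambda'M_p=\rho\lambda'-\zeta'. \tag{2.11}$$

Let $\varepsilon_i$, $i\ge-r$, be independent random signs, equal to $\pm1$ with equal probability. Define

$$S(t)=\operatorname{diag}(\varepsilon_{t-1},\dots,\varepsilon_{t-r},1),\qquad w(t)=a|x(t)|_p\,S(t+1)\eta. \tag{2.12}$$

Every realization satisfies (1.2). Each variable below depends on finitely many signs, so all expectations are finite averages.

The state $x(t)$ and the input $u(t)$ depend only on signs with index at most $t-1$. Thus $u(t-r)$ is independent of $S(t)$, and

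$$\mathbb E[\varepsilon_{t-1-j}\,u_j(t-r)]=0,\qquad 0\le j\le r-1. \tag{2.13}$$

The vector $(\pm\ell_p,\sigma)$ has norm $L$ in the norm dual to $|\cdot|_p$. Hölder's inequality therefore gives

$$f_r(x,u)\ge \ell_p\,\varepsilon_{t-r}(x_{r-1}-u_{r-1})+\sigma(x_r-u_r)+\sigma u_r. \tag{2.14}$$

The terms in $u_r$ cancel. Set $v(t)=\mathbb E[S(t)x(t)]$. For $1\le j\le r-1$, diagonal entry $j$ of $S(t+1)$ equals diagonal entry $j-1$ of $S(t)$. Multiplying (1.1) by $S(t+1)$ and using (2.12)–(2.14), we obtain

$$v(t+1)\ge M_pv(t)+a\,\eta\,\mathbb E|x(t)|_p .$$

Also $\mathbb E|x(t)|_p=\mathbb E|S(t)x(t)|_p\ge\zeta'v(t)$. By (2.11),

$$\lambda'v(t+1)\ge(\rho\lambda'-\zeta')v(t)+\zeta'v(t)=\rho\,\lambda'v(t). \tag{2.15}$$

Since $v(0)=e_r$ and $\lambda'v(t)\le(\sum_j\lambda_j)\,\mathbb E|x(t)|_p$, inequality (2.9) holds with $c_0=\lambda_r/\sum_j\lambda_j$. ◁

Lemma 2.1 and Theorem 2.2 confirm the explanation offered in [8] in a precise form. Over the class of all norms, no controller has a better guarantee than (2.5).

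For quadratic norms the lower bound is $\rho_2$. The following example shows that (2.5) gains nothing from the norm being quadratic.

**Example 2.3:** Let $n=m=1$, $f(x,u)=Lx+u$, $k(x)=(\sigma-L)x$ and $\rho=\rho_\infty$. The sequences

$$x(t)=\rho^t,\qquad w(t)=a\rho^t,\qquad u(t-r)=(\rho-L-a)\rho^t$$

satisfy (1.1) and (1.2). The nominal prediction of $x(t)$ is $(1-ab)\rho^t=c\rho^t$. By (2.3) and (2.4), we have $c(\rho-\sigma)=a+(L-\rho)(1-c)$, that is, $(\sigma-L)c=\rho-L-a$. Hence these sequences also satisfy (2.5). The rate of (2.5) for this plant is exactly $\rho_\infty$, and its margin is exactly $a_\infty$. ◁

## 3. Redesign of the Predictor

In this section the norm is quadratic. The formulas below commute with linear changes of coordinates, so we may and do take it to be Euclidean.

We need two lemmas. The first is a discrete Hardy-type identity.

**Lemma 3.1:** *Let $0=s_{-1}<s_0<\dots<s_N$ and $\mu_0,\dots,\mu_{N+1}\in\Re^n$. For $1\le j\le N$, put*

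$$\xi_j=\mu_j+\frac{s_{j-1}}{s_j-s_{j-1}}(\mu_j-\mu_{j+1}).$$

*Then*

$$\sum_{j=0}^N\frac{|\mu_j-\mu_{j+1}|^2}{s_j-s_{j-1}}=\frac{|\mu_0-\mu_{N+1}|^2}{s_N}+\sum_{j=1}^N\Big(\frac1{s_{j-1}}-\frac1{s_j}\Big)|\mu_0-\xi_j|^2. \tag{3.1}$$

**Proof:** The case $N=0$ is trivial. For $s,\delta>0$ and vectors $y,z$, expanding the squares gives

$$\frac{|y|^2}{s}+\frac{|z|^2}{\delta}=\frac{|y+z|^2}{s+\delta}+\Big(\frac1s-\frac1{s+\delta}\Big)\Big|y-\frac s\delta z\Big|^2 .$$

The step from $N-1$ to $N$ is this identity with $y=\mu_0-\mu_N$, $z=\mu_N-\mu_{N+1}$, $s=s_{N-1}$ and $\delta=s_N-s_{N-1}$. ◁

The gains of the predictor come from a scalar Riccati recursion. Put

$$\rho=\rho_2,\qquad \alpha=a/\rho,\qquad \Lambda=L/\rho,\qquad \beta=\sigma/\rho<1.$$

Starting from $s_{-1}=h_{-1}=0$, define

$$s_j=\alpha^2+\Lambda^2h_{j-1},\qquad h_j=\frac{s_j}{1-s_j},\qquad j=0,\dots,r-1. \tag{3.2}$$

**Lemma 3.2:** *The recursion (3.2) is well defined, and*

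$$0<s_0<\dots<s_{r-1}<1-\beta,\qquad \alpha^2+(\Lambda^2-\beta^2)h_{r-1}=(1-\beta)^2. \tag{3.3}$$

**Proof:** By (2.2), the tridiagonal matrix

$$Q=(I-M_2/\rho)(I-M_2/\rho)'-\alpha^2I$$

is positive semidefinite and singular. Its first diagonal entry is $1-\alpha^2$, the next $r-1$ equal $1+\Lambda^2-\alpha^2$, and the last is $(1-\beta)^2+\Lambda^2-\beta^2-\alpha^2$. Its subdiagonal entries are $-\Lambda$, repeated $r-1$ times, followed by $-\sqrt{\Lambda^2-\beta^2}$. All subdiagonal entries are nonzero.

Apply Gaussian elimination. Each Schur complement is positive semidefinite, so a zero pivot would force its entire row to vanish. Hence the first $r$ pivots are positive. Since $Q$ is singular, the last pivot is zero. By induction, pivot $j\le r-1$ equals $1-s_j$, because

$$1+\Lambda^2-\alpha^2-\frac{\Lambda^2}{1-s_{j-1}}=1-\alpha^2-\Lambda^2h_{j-1}.$$

Similarly, the last pivot equals $(1-\beta)^2-\alpha^2-(\Lambda^2-\beta^2)h_{r-1}$. This proves $s_j<1$ and the equality in (3.3).

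The function $s/(1-s)$ is increasing on $[0,1)$, and $s_0>s_{-1}$. Thus both sequences in (3.2) are strictly increasing.

Finally, suppose that $s_{j-1}<1-\beta$ for some $0\le j\le r-1$, as is true for $j=0$. Then $\beta^2h_{j-1}\le\beta(1-\beta)$. Since $h_{j-1}<h_{r-1}$,

$$s_j=\alpha^2+(\Lambda^2-\beta^2)h_{j-1}+\beta^2h_{j-1}<(1-\beta)^2+\beta(1-\beta)=1-\beta .$$

Induction gives the remaining inequality in (3.3). ◁

We can now define the controller. Set

$$\theta_j=\frac{s_{j-1}}{s_j-s_{j-1}},\qquad \tau_j=\frac{h_{j-1}}{h_j},\qquad j=1,\dots,r-1.$$

At time $t$, the controller computes estimates $\hat x_j(t)$ of $x(t+j)$. It starts with

$$\hat x_0(t)=x(t),\qquad \hat x_1(t)=f(x(t),u(t-r)), \tag{3.4}$$

continues for $j=1,\dots,r-1$ with

$$\begin{aligned}z_j(t)&=\hat x_j(t)+\theta_j\big(\hat x_j(t)-\hat x_{j+1}(t-1)\big),\\ \hat x_{j+1}(t)&=(1-\tau_j)\,f\big(z_j(t),u(t-r+j)\big)+\tau_j\,\hat x_{j+2}(t-1),\end{aligned} \tag{3.5}$$

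and ends with

$$z_r(t)=\frac{\hat x_r(t)}{1-s_{r-1}},\qquad u(t)=k(z_r(t)),\qquad \hat x_{r+1}(t)=f(z_r(t),u(t)). \tag{3.6}$$

The initial memory $\hat x_2(-1),\dots,\hat x_{r+1}(-1)$ is arbitrary.

The difference in the first line of (3.5) is the latest revision of the estimate of $x(t+j)$. The predictor extrapolates this revision, applies the model, and averages the result with its previous estimate of $x(t+j+1)$.

**Theorem 3.3:** *Suppose that (H1) and (H2) hold in a quadratic norm. Consider (1.1) with the controller (3.4)–(3.6). For $t\ge r$, define*

$$V(t)=\sum_{j=0}^{r-1}\frac{|\hat x_j(t-j)-\hat x_{j+1}(t-j-1)|^2}{s_j-s_{j-1}}+\frac{|\hat x_r(t-r)|^2}{1-\beta-s_{r-1}}. \tag{3.7}$$

**(i)** *For every initial condition, every sequence $w$ and every $t\ge r$,*

$$|x(t)|^2\le V(t),\qquad V(t+1)\le\rho_2^2\Big(V(t)-|x(t)|^2+\frac{|w(t)|^2}{a^2}\Big). \tag{3.8}$$

**(ii)** *Under (1.2), the controller guarantees the rate $\rho_2$. If $a<a_2$, the origin of the closed-loop system is robustly globally asymptotically stable. The stability is exponential if, in addition, $|k(x)|\le C|x|$ and $|f(0,u)|\le C|u|$ for some constant $C$.*

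**Proof:** We apply Lemma 3.1 twice, first to the successive estimates of $x(t)$ and then to those of $x(t+1)$. The recursion (3.2) makes the weights in the two identities equal, so that (H1) can be used term by term.

Fix $t\ge r$ and write $s=s_{r-1}$. For $0\le j\le r$, let

$$\mu_j=\hat x_j(t-j),\qquad \nu_j=\hat x_{j+1}(t-j),\qquad \xi_j=z_j(t-j),\qquad g_j=f(\xi_j,u(t-r)),$$

where $z_0(t):=x(t)$. Equations (3.5) at time $t-j$ read

$$\xi_j=\mu_j+\frac{s_{j-1}}{s_j-s_{j-1}}(\mu_j-\mu_{j+1}),\qquad g_j=\nu_j+\frac{h_{j-1}}{h_j-h_{j-1}}(\nu_j-\nu_{j+1}), \tag{3.9}$$

for $1\le j\le r-1$. From (3.4), (3.6) and (H2), we also have

$$\mu_0=\xi_0=x(t),\qquad \nu_0=g_0,\qquad \xi_r=\frac{\mu_r}{1-s},\qquad \nu_r=g_r,\qquad |\nu_r|\le\sigma|\xi_r|. \tag{3.10}$$

Set $s_r=1$, and define the positive weights $\omega_j=1/s_{j-1}-1/s_j$ for $1\le j\le r$. Since $1/h_j=1/s_j-1$,

$$\omega_j=\frac1{h_{j-1}}-\frac1{h_j}\quad(1\le j\le r-1),\qquad \omega_r=\frac1{h_{r-1}}. \tag{3.11}$$

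Define also

$$B=\frac{\beta(1-s)}{1-\beta-s}\ge0,\qquad \tilde B=\frac{\beta(1-\beta-s)}{1-s}\ge0,\qquad \delta=\Lambda^2(h_{r-1}-h_{r-2})>0.$$

*Step 1: the estimates of $x(t)$.* Apply Lemma 3.1 with $N=r$ and $\mu_{r+1}=0$. By (3.9) and (3.10), its extrapolated points are $\xi_1,\dots,\xi_r$. Add $B|\xi_r|^2$ to both sides and use

$$\frac1{1-s}+\frac B{(1-s)^2}=\frac1{1-\beta-s}.$$

The result is

$$V(t)=|x(t)|^2+\sum_{j=1}^r\omega_j|\xi_0-\xi_j|^2+B|\xi_r|^2. \tag{3.12}$$

This proves the first inequality in (3.8).

*Step 2: the estimates of $x(t+1)$.* Apply Lemma 3.1 with $N=r-1$, the numbers $h_j$ and the vectors $\nu_0,\dots,\nu_r$. By (3.9)–(3.11) and (H1),

$$\sum_{j=0}^{r-1}\frac{|\nu_j-\nu_{j+1}|^2}{h_j-h_{j-1}}=\sum_{j=1}^r\omega_j|g_0-g_j|^2\le L^2\sum_{j=1}^r\omega_j|\xi_0-\xi_j|^2 .$$

For $0\le j\le r-2$, recursion (3.2) gives $\Lambda^2(h_j-h_{j-1})=s_{j+1}-s_j$. Dividing by $\Lambda^2$ and using (3.12), we obtain

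$$\sum_{j=0}^{r-2}\frac{|\nu_j-\nu_{j+1}|^2}{s_{j+1}-s_j}+\frac{|\nu_{r-1}-\nu_r|^2}{\delta}+\rho^2B|\xi_r|^2\le\rho^2\big(V(t)-|x(t)|^2\big). \tag{3.13}$$

*Step 3: the terminal term.* We have $\delta=\Lambda^2h_{r-1}+\alpha^2-s$ and $\tilde B=\beta-\beta^2-\beta^2h_{r-1}$. The equality in (3.3) therefore yields

$$\delta+\tilde B=(1-\beta)^2+\beta-\beta^2-s=1-\beta-s.$$

By (3.10), $|\nu_{r-1}|\le|\nu_{r-1}-\nu_r|+\rho\beta|\xi_r|$. Since $B\tilde B=\beta^2$, the Cauchy–Schwarz inequality gives

$$\frac{|\nu_{r-1}|^2}{1-\beta-s}\le\frac{|\nu_{r-1}-\nu_r|^2}{\delta}+\rho^2B|\xi_r|^2. \tag{3.14}$$

*Step 4: conclusion.* Since $x(t+1)=\nu_0+w(t)$ and $s_0=a^2/\rho^2$, definition (3.7) at time $t+1$ becomes

$$V(t+1)=\frac{\rho^2|w(t)|^2}{a^2}+\sum_{j=0}^{r-2}\frac{|\nu_j-\nu_{j+1}|^2}{s_{j+1}-s_j}+\frac{|\nu_{r-1}|^2}{1-\beta-s}.$$

Combining this with (3.13) and (3.14) proves (i).

Under (1.2), inequality (3.8) gives $V(t)\le\rho^{2(t-r)}V(r)$ for $t\ge r$. The closed-loop equations are continuous and have the zero solution. Hence $V(r)$, and all variables up to time $r$, are bounded by a $K_\infty$ function of $|X(0)|$, uniformly in $w$.

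The expression (3.7) is a positive definite quadratic form in $\mu_0,\dots,\mu_r$. Together with (3.6) and (H2), this gives a bound $\chi(|X(0)|)\rho^t$ for $z_r(t)$ and for every $\hat x_j(t)$, including $x(t)$. Since $u(t)=k(z_r(t))$, with $k$ continuous and $k(0)=0$, robust global asymptotic stability follows when $\rho<1$. Under the additional growth bounds, $\chi$ can be taken linear and the inputs satisfy an estimate of the same form. This proves (ii). ◁

Combining the two sections gives the solution of the minimax problem.

**Corollary 3.4:** *Fix $r\ge1$ and $0\le\sigma<\min(1,L)$. Consider all plants, of arbitrary dimension, that satisfy (H1) and (H2) in a quadratic norm.*

**(i)** *The smallest rate that causal feedback can guarantee for every such plant is $\rho_2$. Every such plant is robustly globally asymptotically stabilizable under (1.2) if and only if $a<a_2$.*

**(ii)** *The smallest $\ell^2$ gain from $w$ to $x$, with zero initial conditions, that causal feedback can guarantee for every such plant is $1/a_2$.*

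**Proof:** Statement (i) follows from Theorems 2.2 and 3.3.

For (ii), design (3.4)–(3.6) with $a=a_2$, so that $\rho=1$. A solution with zero initial conditions extends by zero to negative times. Thus (3.8) holds for all $t\ge0$, and $V(0)=0$. Summation gives $\sum|x(t)|^2\le a_2^{-2}\sum|w(t)|^2$.

Conversely, suppose that a causal controller achieves a gain $\gamma<1/a_2$ for the plant (2.8) with $p=2$. Take $w(0)=e_r$, so that $x(1)=e_r$. For $t\ge1$, use (2.12) with $a=a_2$. The argument leading to (2.15) gives $\mathbb E|x(t)|\ge c_0$ for all $t\ge1$.

Let $J_T=(\sum_{t\le T}|x(t)|^2)^{1/2}$. The gain bound, applied to $w$ truncated after time $T$, gives $J_T\le\gamma(1+a_2J_T)$ for every realization. Hence $J_T\le\gamma/(1-\gamma a_2)$ for all $T$, which contradicts $\mathbb EJ_T^2\ge c_0^2T$. ◁

**Remark 3.5:** The feedback laws in [8] are static functions of $Y=(x(t),u(t-r),\dots,u(t-1))$. Under the growth bounds of Theorem 3.3(ii), such laws also reach the margin $a_2$, if discontinuities are allowed.

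Indeed, let $J(Y,q)=\sup_{w,t}\rho_2^{-t}|Y(t)|$ for our controller, started at $Y$ with memory $q$, and put $W(Y)=\inf_qJ(Y,q)$. Then $|Y|\le W(Y)\le C_1|Y|$ for some constant $C_1$. Given $\epsilon>0$, choose $q(Y)$ with $J(Y,q(Y))\le(1+\epsilon)W(Y)$ and apply the corresponding first input. Every successor $Y^+$ satisfies $W(Y^+)\le(1+\epsilon)\rho_2W(Y)$.

**Example 3.6:** Let $\sigma=0$. This covers every plant $x(t+1)=g(x(t))+u(t-r)+w(t)$ with $g$ globally $L$-Lipschitz and $g(0)=0$.

For $|1-L|<a<1+L$, define $\varphi,\psi\in(0,\pi)$ by $e^{i\varphi}-L=ae^{i\psi}$. The inequality $a<a_2$ means that $(I-M_2)(I-M_2)'-a^2I$ is positive definite. The leading minors of this matrix satisfy

$$D_0=1,\qquad D_1=1-a^2,\qquad D_{j+1}=2L\cos\varphi\,D_j-L^2D_{j-1}.$$

Thus $D_j=aL^j\sin(j\varphi+\psi)/\sin\varphi$, and

$$a<a_2\quad\Longleftrightarrow\quad(r+1)\varphi+\psi<\pi. \tag{3.15}$$

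For $L=1$, we have $a=2\sin(\varphi/2)$ and $\psi=(\pi+\varphi)/2$. Therefore

$$a_2=2\sin\frac{\pi}{4r+6},\qquad a_\infty=\frac1{r+1}. \tag{3.16}$$

For $L<1$, the difference in admissible delay is unbounded. Let $a=1-L+\epsilon$ with $\epsilon\to0^+$. By Example 2.3, the nominal predictor works for the whole class exactly when $a<(1-L)/(1-L^{r+1})$. Its largest admissible delay is asymptotic to $\ln(1/\epsilon)/\ln(1/L)$. For the new predictor, (3.15) and $4L\sin^2(\varphi/2)=a^2-(1-L)^2$ give a largest guaranteed delay asymptotic to

$$\pi\sqrt{\frac{L}{2(1-L)\epsilon}}.$$

For $L=1/2$ and $a=0.51$, the two delays are $4$ and $19$. For $a=0.501$, they are $7$ and $67$. ◁

**Example 3.7:** Consider the scalar system studied in [8]:

$$x(t+1)=(1+d(t))x(t)+u(t-r),\qquad |d(t)|\le a. \tag{3.17}$$

With $k(x)=-x$, we have $L=1$ and $\sigma=0$, so (3.16) applies. Theorem 2.2 does not bound the margin of this particular plant, and we give a separate argument.

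Let $T$ be an integer with $1\le T\le(r+2)/2$. Put $N=r+2-T$ and $\kappa=\frac12[(1+a)^T-(1-a)^T]$. We claim that robust stabilization by any causal controller requires

$$G:=\kappa(1+a)^{N-T}<1. \tag{3.18}$$

At time $t$, consider two continuations of length $N$. The first has $d=a$ throughout. The second has $d=-a$ for $T$ steps and $d=a$ afterwards. They share all inputs up to $u(t)$.

Let $D(t)$ be half the difference between their values of $x(t+T)$. It equals $\kappa x(t)$ plus a fixed linear form in $u(t-r),\dots,u(t+T-2-r)$. Their values of $x(t+N)$ differ by $2(1+a)^{N-T}D(t)$. The inputs entering $D(t+N)$ have indices at most $t+N+T-2-r=t$, so they are common to both continuations. Consequently the two values of $D(t+N)$ differ by $2GD(t)$, and one of them satisfies $|D(t+N)|\ge G|D(t)|$.

Start from $x(0)=1$ with zero initial inputs, so that $D(0)=\kappa>0$, and repeat this choice. If $G\ge1$, then $D(t)$ does not tend to zero. But $x(t)\to0$ would imply $u(t)\to0$ by (3.17), and hence $D(t)\to0$. This proves (3.18).

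For $r=T=1$, condition (3.18) is $a(1+a)<1$. In this case (3.3) gives $\rho_2^2=a(1+a)$, and the controller reduces to

$$u(t)=-(1+a)\big(x(t)+u(t-1)\big).$$

Thus the optimal margin for Example 3.4 of [8] is exactly $(\sqrt5-1)/2$, and a linear law reaches it. This bears out the suggestion at the end of that example that the nominal gain should be tuned. Table 1 lists further values.

| $r$ | Nominal predictor | Guarantee of Theorem 3.3 | Upper bound (3.18) for all controllers |
|---|---|---|---|
| 1 | 0.500 | 0.618 | 0.618 ($T=1$) |
| 2 | 0.333 | 0.445 | 0.466 ($T=1$) |
| 3 | 0.250 | 0.347 | 0.366 ($T=2$) |
| 5 | 0.167 | 0.241 | 0.254 ($T=2$) |
| 10 | 0.091 | 0.136 | 0.143 ($T=4$) |
| 20 | 0.048 | 0.073 | 0.077 ($T=7$) |

**Table 1:** Robustness margins for (3.17), rounded to three decimals.

For $a=\gamma/r$ and $T=\lfloor r/3\rfloor$, we have $G\to(e^{2\gamma/3}-1)/2$ as $r\to\infty$. This limit exceeds $1$ when $\gamma>\frac32\ln3$. Since $ra_2\to\pi/2$, no causal controller for (3.17) can asymptotically exceed the margin $a_2$ by more than the factor $3\ln3/\pi<1.05$. ◁

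## 4. Concluding Remarks

For globally Lipschitz plants with a norm-contracting delay-free feedback, the worst-case cost of an input delay is determined by one bidiagonal matrix. If the norm is arbitrary, the nominal predictor is already optimal (Lemma 2.1 and Theorem 2.2). If the norm is quadratic, the optimum is attained by a predictor that extrapolates its own revisions, with a weighted sum of the squared revisions as its Lyapunov function (Theorem 3.3). The same construction gives the optimal worst-case $\ell^2$ gain (Corollary 3.4).

These results are exact for the class, and the extremal plants have dimension $r+1$. We have not determined the optimum over plants of a fixed smaller dimension. For the scalar integrator, Example 3.7 gives the exact margin when $r=1$ and leaves a gap of less than five percent as $r\to\infty$.
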